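# Rank-RS: Sparse Black-Box Attacks on Linear Models with Optimal Query Complexity up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many queries a score-based $l_0$-attack needs to find $k$ of the $m$ smallest weights of a linear model in dimension $d$. Croce et al. (2022) showed that their random search $l_0$-RS needs fewer than $(d-k)k\frac{\ln k+2}{m-k}$ queries in expectation. We prove that for all $k\le m\le d/2$ the optimal worst-case expected number of queries lies between $k\frac{d+1}{m+1}-8$ and $k\frac{d+1}{m+1}$. The upper bound is attained by Rank-RS, a simple attack which only queries feasible perturbations. The lower bound holds for all randomized adaptive attacks, even with dense real queries and exact answers. Moreover, Rank-RS is optimal up to a factor $2+o(1)$ for independent uniform weights when $1\ll m\ll d$. Finally, our technique shows that the unrestricted black-box complexity of linear pseudo-Boolean functions is between $d-1$ and $d+1$.

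## 1 Introduction

Classifiers can be misled by carefully chosen changes of their input (Szegedy et al. 2014). In a *sparse* attack at most $k$ of the $d$ features may be changed. If the attacker sees only the scores of the classifier, the main cost is the number of queries spent on locating these features. Randomized search methods such as Sparse-RS (Croce et al. 2022) and BruSLeAttack (Vo et al. 2024) often succeed with far fewer than $d$ queries.

To explain this, Croce et al. analyze a linear model, for which a good perturbation consists of $k$ features among the $m$ with the smallest weights. They compute the expected cost of one algorithm, $l_0$-RS with single swaps, and find that it is sublinear in $d$ when $m-k$ is large. This leaves open how far the cost can be reduced. A query returns a real number which may depend on all the weights, so counting bits gives no lower bound. One might even hope for the exponential savings known from compressed sensing.

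**Contributions.** We show that the cost of $l_0$-RS can be reduced by a factor of about $\ln k$ or more, and that in the worst case nothing further can be gained.

- **A faster attack:** Rank-RS needs at most $k\frac{d+1}{m+1}$ queries in expectation. This removes the factor $\ln k+2$ and replaces $m-k$ by $m+1$.
- **Optimality up to an additive constant:** for $m\le d/2$ no attack saves more than 8 queries in the worst case. This is our main result. It rests on a simulation of exact linear queries by queries to single signs.
- **Typical weights:** for independent uniform weights and $1\ll m\ll d$, every attack needs at least $(\frac12-o(1))\frac{kd}{m}$ queries.
- **Unconstrained optimization:** minimizing a linear function on $\{0,1\}^d$ takes at least $d-1$ queries in expectation. A linear lower bound is listed as unproven by Doerr (2018).

The proofs of the lower bounds are in the appendix.

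## 2 Black-box attacks on linear models

Consider a binary linear classifier with gradient $w_x$, an input $x\in\{0,1\}^d$ and a label $y\in\{-1,1\}$. Flipping the features in $M\subseteq[d]$ changes the margin by $\langle w,\mathbf 1_M\rangle$, where $w=y\,w_x\odot(1-2x)$ and $\mathbf 1_M$ is the indicator vector of $M$. Fix $1\le k\le m<d$, and let $w_{(m)}$ be the $m$-th smallest entry of $w$. We call $M$ a *solution* if $|M|=k$ and $w_i\le w_{(m)}$ for all $i\in M$.

An *attack* chooses queries $z_1,z_2,\ldots\in\mathbb R^d$ and receives the exact values $\langle w,z_t\rangle$. Each query is a Borel function of the previous answers and of a random seed independent of $w$. Its cost $t_k$ is the first $t$ for which $z_t$ is the indicator of a solution. The optimal cost is

$$Q(d,m,k)=\inf_{\text{attacks}}\ \sup_{w\in\mathbb R^d}\ \mathbb E[t_k].$$

With single swaps, $l_0$-RS replaces a random element of its current set by a random feature outside it, and keeps the change if the loss decreases. For distinct weights and a start containing none of the $m$ smallest, Proposition 4.1 of Croce et al. (2022) states that

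$$\mathbb E[t_k]=(d-k)k\sum_{i=0}^{k-1}\frac1{(k-i)(m-i)}<(d-k)k\,\frac{\ln k+2}{m-k}.\tag{1}$$

Several related problems have been studied. Neumann et al. (2020) give an $O(d^2)$ bound for randomized local search on linear functions under a cardinality constraint. Ren et al. (2019) find $k$ arms in the top fraction of a bandit by sampling one arm at a time. Lower bounds for adaptive linear measurements with noise are given by Arias-Castro et al. (2013) and, for subset queries, by Maiti et al. (2026), but these rely on the noise. The classical lower bounds for decision trees (Rabin 1972; Snir 1985) concern tests which return only a sign. For exact values of linear pseudo-Boolean functions, Doerr (2018, Theorem 16) records the bounds $(1-o(1))d/\log_2d$ and $d+1$; see also Droste et al. (2006).

The closest precedent for our main argument is by Grigoriev et al. (1997). They evaluate a decision tree at special points where the sign of each test is that of its leading term. We borrow the idea of making one term dominate. In our model, however, the attacker also sees the contribution of all the smaller terms, and we have to show that it reveals almost nothing. For uniform weights we use the standard fact that exact linear queries restrict the prior to an affine slice, which Dorn et al. (2026) recently applied to Wishart matrices.

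## 3 Rank-RS algorithm

Since the first part of (1) is an identity, an improvement has to change the sampling distribution. Late in a run, $l_0$-RS mostly tries to remove features which are already good. Rank-RS (Alg. 1) instead always removes the worst feature, and never proposes a feature twice. This is the elementary strategy of keeping the best elements of a random sample, arranged so that one query both measures a new weight and tests a candidate. It does not need to know $m$.

> **Algorithm 1: Rank-RS**
>
> **input:** dimension $d$, sparsity $k$
>
> 1. $\pi\gets$ uniformly random ordering of $[d]$, $\;K\gets\emptyset$
> 2. **for** $t=1,\dots,d$ **do**
>    - $M\gets K\cup\{\pi_t\}$, query $u\gets\langle w,\mathbf 1_M\rangle$
>    - record $w_{\pi_t}=u-\sum_{i\in K}w_i$
>    - $K\gets$ the $\min(t,k-1)$ elements of $M$ with the smallest weights

Let $\beta(q)$ be the probability that a uniformly random $q$-subset of $[d]$ contains at least $k$ elements of a fixed $m$-subset.

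**Proposition 3.1.** *For every $w$ and $q\le d$, Rank-RS satisfies*

$$\mathbb E[t_k]\le k\,\frac{d+1}{m+1},\qquad \mathbb P[t_k\le q]\ge\beta(q),$$

*with equalities if the weights are distinct.*

*Proof.* Call $i$ good if $w_i\le w_{(m)}$, and let $m'\ge m$ be the number of good features. Let $N$ be the position of the $k$-th good feature in $\pi$. No query before step $N$ is a solution. At the start of step $N$, the set $K$ consists of the $k-1$ earlier good features. Hence $t_k=N$, which gives the second claim.

The good features split the others into $m'+1$ possibly empty gaps. The gap lengths are exchangeable, so each has mean $\frac{d-m'}{m'+1}$. Thus $\mathbb E[N]=k+k\frac{d-m'}{m'+1}=k\frac{d+1}{m'+1}$. $\square$

**Comparisons only.** $l_0$-RS only compares losses, so (1) also applies to any strictly increasing function of the margin. The improvement persists in this setting.

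**Proposition 3.2.** *Let $w$ have distinct entries. Let a loss $L$ satisfy $L(S\cup\{i\})<L(S\cup\{j\})$ whenever $w_i<w_j$, $i,j\notin S$ and $|S|<k$. A variant of Rank-RS which only compares losses of sets of size at most $k$ has*

$$\mathbb E[t_k]\le k\,\frac{d+1}{m+1}+k\ln\frac{d+1}{m+1}+1 .$$

The extra terms are of lower order as $m/d\to0$. The variant and its analysis are in App. A.

## 4 Optimality of Rank-RS

### 4.1 Worst-case weights

**Proposition 4.1 (main result).** *Let $1\le k\le m<d$ and $\rho=m/d$. Then*

$$k\,\frac{d+1}{m+1}-2-\frac{2-\rho}{(1-\rho)^2}\;\le\;Q(d,m,k)\;\le\;k\,\frac{d+1}{m+1}.$$

*In particular, the bounds differ by at most $8$ if $m\le d/2$. Moreover, $Q(d,m,1)=\frac{d+1}{m+1}$.*

For the proof we give $m$ random weights a negative sign and the others a positive sign, and we draw all magnitudes on widely spread random scales. After Gaussian elimination against the earlier queries, each new query is dominated by one coordinate. In App. B we show that deleting all other terms from the answers barely changes their joint distribution. In effect, each query reveals one sign. In App. C we then bound the advantage of guessing signs which have not been revealed.

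**Comparison with $l_0$-RS.** Let $H_k$ be the $k$-th harmonic number. The exact expression in (1) is at least $(d-k)kH_k/m$, and hence at least $(1-k/d)H_k$ times the cost of Rank-RS. For $m=k$ the ratio is at least $(1-k/d)k$. Table 1 evaluates the formulas at the ImageNet parameters used by Croce et al.

| $m$ | $l_0$-RS, exact value in (1) | Rank-RS | lower bound for all attacks |
|---:|---:|---:|---:|
| 150 | $3.70\cdot10^7$ | 149,532 | 149,528 |
| 1,500 | $9.17\cdot10^4$ | 15,043 | 15,039 |
| 15,000 | $8.48\cdot10^3$ | 1,505 | 1,501 |

*Table 1: Worst-case expected number of queries for $d=150{,}528$ and $k=150$, rounded.*

**Remark 4.1.** No absolute additive constant works for all $m<d$. If $m=d-1$ and $k\le d/2$, independent random guesses succeed within two queries in expectation, while $k\frac{d+1}{m+1}>k$.

**Fixed query budget.** Attacks are often compared by their success rate at a given budget. Rank-RS is nearly optimal at all budgets simultaneously.

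**Proposition 4.2.** *Suppose an attack makes $q<d$ queries and then outputs a $k$-set, which it need not have queried. The infimum over $w$ of the probability that this set is a solution is at most $\beta(q)+m/d$.*

### 4.2 Independent uniform weights

The hard instances above have weights of very different magnitudes. The rate $kd/m$ does not depend on this feature.

**Proposition 4.3.** *Let $w$ be uniform on $[-1,1]^d$. Let $\lambda>1$ satisfy $p:=2\lambda m/d<\frac12$, and put $\delta=\exp\!\big(-\frac{(\lambda-1)^2m}{2\lambda}\big)$. Then every attack has*

$$\mathbb E[t_k]\ge(1-2\sqrt\delta)(1-2p)\,\frac{kd}{2\lambda m}.$$

*In particular, $\mathbb E[t_k]\ge\frac{kd}{64m}$ if $m\le d/64$, and $\mathbb E[t_k]\ge(\frac12-o(1))\frac{kd}{m}$ as $m\to\infty$ and $m/d\to0$.*

The proof in App. D is geometric. In expectation, a uniform point in an $n$-dimensional section of the cube has at least as many undetermined coordinates near $\pm1$ as a uniform point in $[-1,1]^n$. This limits the number of extreme weights which the attacker can have identified.

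## 5 Linear functions without a sparsity constraint

The simulation also determines, up to one query, the unrestricted black-box complexity of linear functions with real weights.

**Proposition 5.1.** *The optimal worst-case expected number of queries until a minimizer of $x\mapsto\langle w,x\rangle$ over $\{0,1\}^d$ is queried lies between $d-1$ and $d+1$.*

The upper bound is the known one: read all the weights, then query a minimizer. The lower bound is proved in App. C.

## 6 Conclusion

For $m\le d/2$, finding $k$ of the $m$ smallest weights of a linear model costs $k\frac{d+1}{m+1}-O(1)$ queries in the worst case. A random search over feasible perturbations attains this cost, and no gradient estimation or sensing scheme saves more than a constant number of queries. Larger savings therefore require assumptions on the weights. For uniform weights and $1\ll m\ll d$, we leave open the exact leading constant, which lies between $\frac12$ and $1$.

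---

# Appendix

## Organization of the appendix

- App. A: the comparison-based variant of Rank-RS.
- App. B: simulation of linear queries by sign queries.
- App. C: the worst-case lower bounds (Propositions 4.1, 4.2 and 5.1).
- App. D: the lower bound for uniform weights (Proposition 4.3).

## A Rank-RS with comparisons only

*Proof of Proposition 3.2.* Draw a uniformly random ordering $\pi$. Query the singletons $\{\pi_1\},\dots,\{\pi_k\}$, and then $M=\{\pi_1,\dots,\pi_k\}$. At each step $t>k$, let $i\in M$ have the largest singleton loss, and query $M'=(M\setminus\{i\})\cup\{\pi_t\}$. If $L(M')<L(M)$, set $M\gets M'$ and also query $\{\pi_t\}$.

By the assumption on $L$, after step $t$ the set $M$ holds the $k$ smallest weights among $\pi_1,\dots,\pi_t$. So a solution is queried at step $N$, with $N$ as in Proposition 3.1. Hence $t_k\le N+1+Y$, where $Y$ counts the accepted steps $t$ with $k<t<N$.

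The event $\{N>t\}$ depends only on the set $\{\pi_1,\dots,\pi_t\}$. Given this set, step $t$ is accepted with probability $k/t$. By Jensen's inequality,

$$\mathbb E[Y]=\mathbb E\sum_{k<t<N}\frac kt\le k\,\mathbb E\ln\frac Nk\le k\ln\frac{d+1}{m+1}.\qquad\square$$

## B Simulating linear queries by sign queries

**Two games.** Let $w\in\mathbb R^d$ have nonzero entries. We define two games with $d$ rounds each. Round $t$ produces a *pivot* $b_t\in[d]$, a *row* $r_t\in\mathbb R^d$ and a *reply* $u_t\in\mathbb R$. Write $B_t=\{b_1,\dots,b_t\}$. The row $r_t$ will vanish on $B_{t-1}$ and have $r_{t,b_t}=1$. A *strategy* is a deterministic Borel rule which chooses $z_t\in\mathbb R^d$ from $(b_s,u_s)_{s<t}$. Round $t$ proceeds as follows.

1. Let $c_t$ be the unique vector in $z_t+\operatorname{span}(r_1,\dots,r_{t-1})$ which vanishes on $B_{t-1}$. If it is zero, replace it by the unit vector $e_i$ with the least $i\notin B_{t-1}$.
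2. Let $b_t$ be the least index maximizing $|c_{t,i}w_i|$, and set $r_t=c_t/c_{t,b_t}$. Note that $b_t\notin B_{t-1}$.
3. In the *exact game* the reply is $u_t=\langle r_t,w\rangle$. In the *truncated game* it is $u_t=w_{b_t}$.

The matrix $(r_{s,b_{s'}})_{s,s'\le t}$ is triangular with unit diagonal. This justifies step 1 and shows that

$$\text{a vector in }\operatorname{span}(r_1,\dots,r_t)\text{ which vanishes on }B_t\text{ is zero.}\tag{2}$$

The row $r_t$ is a Borel function of $b_1,\dots,b_t$ and $u_1,\dots,u_{t-1}$. Also $z_t\in\operatorname{span}(r_1,\dots,r_t)$, so in the exact game $\langle w,z_t\rangle$ is a known linear combination of $u_1,\dots,u_t$. Passing this combination to an attack with a fixed seed turns the attack into a strategy, which is then defined in both games. The *transcript* is $(b_t,u_t)_{t\le d}$.

**Lemma B.1.** *Let $\Lambda>4d$ and $\sigma\in\{-1,1\}^d$. Let $w_i=\sigma_ig_i$, where the $\ln g_i$ are independent and uniform on $[0,\Lambda]$. For every strategy, the laws of the transcripts of the two games have total variation distance at most*

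$$\varepsilon_\Lambda=\frac{d^2(\ln\Lambda+4)}{\Lambda}.$$

*Proof.* Put $\eta=1/\Lambda<\frac14$ and $\theta=2d\eta<\frac12$. The weights have density $f(x)=\prod_i(\Lambda|x_i|)^{-1}$ on the box $\mathcal B=\{x:1\le\sigma_ix_i\le e^\Lambda\text{ for all }i\}$. Call $v\in\mathcal B$ *separated* if $2\le|v_i|\le e^\Lambda/2$ for all $i$ and, in the truncated game on $v$,

$$|r_{t,i}v_i|\le\eta\,|v_{b_t}|\qquad\text{for all }t\text{ and all }i\notin B_t.\tag{3}$$

We will map each separated $v$ to a nearby vector whose exact transcript equals the truncated transcript of $v$.

**Step 1: most vectors are separated.** Fix $t$, $i$ and all coordinates of $v$ other than $v_i$. All values of $v_i$ for which $i\notin B_t$ produce the same first $t$ rounds of the truncated game. Indeed, suppose two such values give the same history before round $s\le t$. Then they give the same $c_s$. For both, the pivot is the least maximizer among the indices other than $i$, so the pivots and the replies agree.

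On this set of values, $r_t$ and $v_{b_t}$ are therefore fixed. By the pivot rule, a violation of (3) for $(t,i)$ requires

$$\eta|v_{b_t}|<|r_{t,i}|\,|v_i|\le|v_{b_t}|.$$

This confines $\ln|v_i|$ to an interval of length $\ln\Lambda$. A union bound gives

$$\mathbb P[v\text{ is not separated}]\le\frac{d^2\ln\Lambda+2d\ln2}{\Lambda}.\tag{4}$$

**Step 2: matching the transcripts.** Let $v$ be separated, with pivots $b_t$ and rows $r_t$ in the truncated game. Define $x=\Phi(v)$ as the unique solution of the triangular system $\langle r_t,x\rangle=v_{b_t}$, $t\le d$. Explicitly,

$$x_{b_t}=v_{b_t}-\sum_{i\notin B_t}r_{t,i}x_i.\tag{5}$$

We claim that $|x_i-v_i|\le\theta|v_i|$ for all $i$, and argue by downward induction on $t$. If the claim holds for all $i\notin B_t$, then $|x_i|\le2|v_i|$ for these $i$. By (3), the sum in (5) is then at most $2d\eta|v_{b_t}|$ in absolute value, which proves the claim for $b_t$.

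It follows that $x\in\mathcal B$. Moreover, for $i\notin B_t$,

$$|r_{t,i}x_i|\le2\eta|v_{b_t}|\le4\eta|x_{b_t}|<|x_{b_t}|.$$

Suppose the exact game on $x$ agrees with the truncated game on $v$ before round $t$. Then it forms the same $c_t$. By the last display it selects the same pivot, and its reply is $\langle r_t,x\rangle=v_{b_t}$. By induction the two transcripts are equal. Since the truncated transcript lists all the entries of $v$, the map $\Phi$ is injective on the set of separated vectors.

**Step 3: $\Phi$ preserves Lebesgue measure.** Split the separated vectors into finitely many Borel sets according to their pivot order. Consider one of these sets, and label the coordinates so that $b_t=t$. On this set, $r_t$ is a Borel function of $v_1,\dots,v_{t-1}$, given by the elimination formulas with this pivot order. Extend it to all of $\mathbb R^{t-1}$ by the same formulas, with value $e_t$ wherever they would divide by zero.

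Let $\Psi_t:\mathbb R^d\to\mathbb R^d$ change only coordinate $t$, by

$$\xi_t\ \mapsto\ \xi_t-\sum_{i>t}r_{t,i}(\xi_1,\dots,\xi_{t-1})\,\xi_i.$$

This translates one coordinate by a Borel function of the others. So $\Psi_t$ is a Borel bijection with Borel inverse, and it preserves Lebesgue measure by Fubini's theorem. By (5), it sends $(v_1,\dots,v_t,x_{t+1},\dots,x_d)$ to $(v_1,\dots,v_{t-1},x_t,\dots,x_d)$. Hence $\Phi=\Psi_1\circ\dots\circ\Psi_d$ on the set considered. The images of the different sets are disjoint by injectivity, so $\Phi$ preserves Lebesgue measure on their union.

**Step 4: comparing probabilities.** For separated $v$, Step 2 gives

$$f(\Phi(v))\ge(1+\theta)^{-d}f(v)\ge(1-d\theta)f(v).$$

Let $\mathcal A$ be a Borel set of transcripts, and let $S$ be the set of separated vectors whose truncated transcript lies in $\mathcal A$. By Steps 2 and 3 and by (4),

$$\mathbb P_{\rm exact}[\mathcal A]\ge\int_{\Phi(S)}f=\int_Sf\circ\Phi\ge\mathbb P_{\rm trunc}[\mathcal A]-\frac{d^2\ln\Lambda+2d\ln2}{\Lambda}-\frac{2d^2}{\Lambda}\ge\mathbb P_{\rm trunc}[\mathcal A]-\varepsilon_\Lambda.$$

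Applying this also to the complement of $\mathcal A$ completes the proof. $\square$

**Remark B.1.** In the truncated game with fixed magnitudes $g$, both $z_t$ and $b_t$ are functions of $\sigma_{b_1},\dots,\sigma_{b_{t-1}}$, because the pivot rule uses only $c_t$ and $g$. Thus the game inspects one new sign per round, at a position determined by the signs already seen.

## C Lower bounds for worst-case weights

Throughout this section $w_i=\sigma_ig_i$ as in Lemma B.1, and $G=\{i:\sigma_i=-1\}$ is random and independent of $g$. We prove each bound on average over $w$ for every fixed seed. Averaging over the seed then gives the worst-case statement for randomized attacks.

In C.1 and C.2, $G$ is a uniformly random $m$-subset of $[d]$, so the solutions are exactly the $k$-subsets of $G$. In the truncated game, let $\mathcal F_s$ be generated by $g$ and the first $s$ rounds. Put $X_s=|G\cap B_s|$ and $N=\min\{s:X_s=k\}$.

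By Remark B.1, given $\mathcal F_s$ the set $G\setminus B_s$ is a uniformly random $(m-X_s)$-subset of $[d]\setminus B_s$. Hence $(\sigma_{b_1},\dots,\sigma_{b_d})$ is a uniformly random arrangement of $m$ negative and $d-m$ positive signs. As in Proposition 3.1,

$$\mathbb E[N]=k\,\frac{d+1}{m+1},\qquad\mathbb P[N\le q]=\beta(q).\tag{6}$$

### C.1 Expected number of queries

*Proof of Proposition 4.1.* The upper bound is Proposition 3.1.

**Reduction to the truncated game.** Turn the attack into a strategy as in App. B, with one modification. Let $K$ be the set of pivots of the first $k-1$ negative replies. If $k\ge2$, the strategy spends the round right after the $(k-1)$-th negative reply on the query $\mathbf 1_K$, and then resumes the attack. If $k=1$, then $K=\emptyset$ and nothing is inserted.

Let $T$ be the first round whose query is the indicator of a solution, and $T=d$ if there is no such round. In the exact game $T\le t_k+1$, and $T\le t_k$ if $k=1$. For fixed $G$, the variable $T\in[1,d]$ is a function of the transcript. Lemma B.1 therefore gives

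$$\mathbb E[t_k]\ge\mathbb E_{\rm trunc}[T]-\mathbb 1\{k\ge2\}-d\,\varepsilon_\Lambda.\tag{7}$$

From now on we work in the truncated game and bound $\mathbb E[(N-T)_+]$.

**An early success guesses at least two signs.** Suppose $T<N$. Then $T<d$, so $z_T=\mathbf 1_M$ for a solution $M$. Put $s=T-1$ and $j=k-X_s\ge1$. Since $M\cap B_s\subseteq G\cap B_s$, we have $|M\setminus B_s|\ge j$.

Assume that $M\setminus B_s=\{i\}$. Then $j=1$ and $M=K\cup\{i\}$. The vector $\mathbf 1_K$ is zero or has been queried by round $T$. So $e_i=\mathbf 1_M-\mathbf 1_K$ lies in $\operatorname{span}(r_1,\dots,r_T)$, and (2) gives $i\in B_T$. Then $X_T=k$, contradicting $T<N$. We conclude that

$$|M\setminus B_s|\ge\ell_j:=\max(j,2).$$

For $k=1$ this is impossible, so $T\ge N$. Letting $\Lambda\to\infty$ in (7) then proves $Q(d,m,1)=\frac{d+1}{m+1}$.

For $k\ge2$, let $A_{s,j}\in\mathcal F_s$ be the event that $X_s=k-j$ and that $z_{s+1}$ has at least $\ell_j$ nonzero entries outside $B_s$. On this event, let $J_{s,j}$ be the set of the first $\ell_j$ such indices. We have shown that

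$$(N-T)_+\le\sum_{j=1}^k\sum_{s=0}^{d-1}\mathbb 1_{A_{s,j}}\,\mathbb 1\{J_{s,j}\subseteq G\}\,(N-s).\tag{8}$$

**The value of one guess.** Fix $s$ and $j$, and condition on $\mathcal F_s$ on the event $A_{s,j}$. Write $\ell=\ell_j$, $J=J_{s,j}$, $n=d-s$ and $h=m-k+j$, so that $h$ of the $n$ unseen signs are negative. Let $(h)_\ell=h(h-1)\cdots(h-\ell+1)$. The event $J\subseteq G$ has probability $(h)_\ell/(n)_\ell$.

Suppose $h\ge\ell$ and condition also on $J\subseteq G$. The other $n-\ell$ unseen signs, in the order of their inspection, form a uniformly random arrangement of $h-\ell$ negative and $n-h$ positive signs. The negative ones delimit $h-\ell+1$ gaps, each of mean length $\frac{n-h}{h-\ell+1}$.

Rounds $s+1,\dots,N$ reveal exactly $j$ negative signs, the last one in round $N$. So every positive sign revealed in these rounds lies in one of the first $\min(j,h-\ell+1)$ gaps. Consequently

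$$\mathbb E[N-s\mid\mathcal F_s,\,J\subseteq G]\le j+j\,\frac{n-h}{h-\ell+1}=j\,\frac{n-\ell+1}{h-\ell+1}.$$

Multiplying by the probability of $J\subseteq G$ gives

$$\begin{aligned}\mathbb E\big[\mathbb 1\{J\subseteq G\}(N-s)\mid\mathcal F_s\big]&\le j\,\frac{(h)_{\ell-1}}{(n)_{\ell-1}}\\&=j\;\mathbb P\big[b_{s+1},\dots,b_{s+\ell-1}\in G\mid\mathcal F_s\big].\end{aligned}\tag{9}$$

If $h<\ell$, the left side is zero and (9) holds as well.

**Summing over all guesses.** Fix $j$. The events $\{X_s=k-j\text{ and }b_{s+1},\dots,b_{s+\ell-1}\in G\}$ are disjoint for different $s$, because $s+1$ must be the position of the $(k-j+1)$-th negative sign. Their union is the event that the negative signs numbered $k-j+1,\dots,k-j+\ell-1$ are adjacent. Merging these $\ell-1$ signs into one shows that this event has probability

$$\binom{d-\ell+2}{m-\ell+2}\Big/\binom dm=\frac{(m)_{\ell-2}}{(d)_{\ell-2}}\le\rho^{\ell-2}.$$

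With (8) and (9) we obtain

$$\mathbb E[(N-T)_+]\le\sum_{j=1}^kj\,\rho^{\ell_j-2}\le1+\sum_{j\ge2}j\rho^{j-2}=1+\frac{2-\rho}{(1-\rho)^2}.$$

Combining this with (6) and (7) and letting $\Lambda\to\infty$ proves the lower bound. The gap $2+\frac{2-\rho}{(1-\rho)^2}$ increases with $\rho$ and equals $8$ at $\rho=\frac12$. $\square$

### C.2 Fixed query budget

*Proof of Proposition 4.2.* Turn the attack into a strategy, with no inserted query and with $z_t=0$ for $t>q$. In the truncated game its output $M$ is $\mathcal F_q$-measurable. If $M\subseteq G$, then either $N\le q$, or $M\setminus B_q$ is nonempty and its least element belongs to $G$. Since $\mathbb E[X_q]=qm/d$, the second event has probability at most

$$\mathbb E\Big[\frac{m-X_q}{d-q}\Big]=\frac md.$$

By (6) and Lemma B.1, the success probability in the exact game is at most $\beta(q)+m/d+\varepsilon_\Lambda$. Let $\Lambda\to\infty$. $\square$

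### C.3 No sparsity constraint

*Proof of Proposition 5.1.* Now let $\sigma$ be uniform on $\{-1,1\}^d$. The unique minimizer is $\mathbf 1_G$. Let $T$ be the first round with $z_t=\mathbf 1_G$, and $T=d+1$ if there is none.

In the truncated game, $d-t+1$ signs are still independent and uniform when $z_t$ is chosen. Hence $\mathbb P[z_t=\mathbf 1_G]\le2^{t-1-d}$, and so $\mathbb P[T\le q]\le2^{q-d}$ for $q\le d$. It follows that

$$\mathbb E_{\rm trunc}[T]=\sum_{q=0}^d\mathbb P[T>q]\ge d+1-\sum_{q=0}^d2^{q-d}\ge d-1.$$

By Lemma B.1 the expected cost of the attack is at least $d-1-d\varepsilon_\Lambda$. Let $\Lambda\to\infty$. $\square$

## D Lower bound for uniform weights

We use Brunn's theorem, a consequence of the Brunn–Minkowski inequality (Gardner 2002). It states that for a convex body $C$ and an $n$-dimensional linear subspace $V_0$ with $n\ge1$, the function $x\mapsto\operatorname{vol}_n((x+V_0)\cap C)^{1/n}$ is concave on the set where the section is nonempty.

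**Lemma D.1.** *Let $a,c>0$. Let $V\subseteq\mathbb R^d$ be an $n$-dimensional affine subspace such that $V\cap[-c,c]^d$ has positive $n$-dimensional volume (is a point, if $n=0$), and let $w$ be uniform on this section. Let $Z$ count the coordinates $i$ which are nonconstant on $V$ and satisfy $|w_i|>a$. Then $\mathbb E[Z]\ge n(1-a/c)_+$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Let $n\ge1$. We may rescale to $c=1$, assume $a<1$, and delete the coordinates which are constant on $V$. Write $C$ for the cube, $V=x_0+V_0$ with $V_0$ linear, and $W=\max_i|w_i|$.

The function $\phi(\gamma)=\operatorname{vol}_n((\gamma x_0+V_0)\cap C)$ is even, because $C=-C$. By Brunn's theorem it is therefore nonincreasing on $[0,\infty)$. For $0<s\le1$ this gives

$$\mathbb P[W\le s]=\frac{\operatorname{vol}_n(V\cap sC)}{\operatorname{vol}_n(V\cap C)}=s^n\,\frac{\phi(1/s)}{\phi(1)}\le s^n.\tag{10}$$

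Let $I$ be the least index attaining $W$. For two coordinates, either $|x_i|=|x_j|$ on all of $V$, or $|w_i|=|w_j|$ has probability zero. Hence, whenever $\mathbb P[I=i]>0$, the event $\{I=i\}$ agrees up to a null set with $\{|w_j|\le|w_i|\text{ for all }j\}$. By Fubini's theorem, given $I=i$ and $w_i=y$, the vector $w$ is uniform on

$$\big(V\cap\{x_i=y\}\big)\cap[-|y|,|y|]^d,$$

and almost surely this section satisfies the hypothesis of the lemma in dimension $n-1$.

Coordinate $i$ is constant on $V\cap\{x_i=y\}$, so the induction hypothesis does not count it. Adding its contribution, we get

$$\mathbb E[Z\mid I,w_I]\ge\psi(W),\qquad\psi(s)=\mathbb 1\{s>a\}\Big(1+(n-1)\Big(1-\frac as\Big)\Big).$$

The function $\psi$ is nondecreasing, so (10) implies

$$\mathbb E[Z]\ge\int_a^1ns^{n-1}\Big(n-(n-1)\frac as\Big)ds=n(1-a^n)-na(1-a^{n-1})=n(1-a).\qquad\square$$

**Lemma D.2.** *Let $w$ be uniform on $[-1,1]^d$. Suppose a randomized procedure makes a bounded number of adaptive linear queries, and decides when to stop from its seed and the answers. Let $R$ be the rank of its queries, and let $D$ be a set of indices $i$ for which it has queried $e_i$. Then for $0<a<1$,*

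$$\mathbb E\,|\{i\in D:|w_i|>a\}|\le(1-a)\,\mathbb E[R].$$

*Proof.* Fix the seed, and pad the run with zero queries to a fixed length. Let $V$ be the affine subspace consistent with the answers so far. Given these answers, $w$ is uniform on $V\cap[-1,1]^d$, and almost surely this section has positive volume in $V$. This follows by induction on the number of queries. The next query is fixed by the history. If it is constant on $V$, nothing changes. Otherwise Fubini's theorem shows that conditioning on its value gives the uniform law on a slice.

At the end $\dim V=d-R$, and the coordinates in $D$ are constant on $V$. By Lemma D.1, the expected number of $i\notin D$ with $|w_i|>a$ is at least $(1-a)(d-\mathbb E[R])$. The expected number of all $i$ with $|w_i|>a$ is $(1-a)d$. Subtracting proves the claim. $\square$

*Proof of Proposition 4.3.* We may assume $\mathbb E[t_k]<\infty$. Put $A=k(1-2p)/p$ and $q=A/\sqrt\delta$. An attack need not know when it has succeeded, so we add a verifier to which Lemma D.2 applies.

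**The verifier.** It runs the attack for at most $\lfloor q\rfloor$ queries and maintains a set $D$, initially empty, of coordinates whose weights it has read. After each query of the form $\mathbf 1_M$ with $|M|=k$, it checks from the answer and the known weights whether

$$\sum_{i\in M\setminus D}w_i\le-(1-p)\,|M\setminus D|.\tag{11}$$

If so, it queries $e_i$ for all $i\in M\setminus D$ and adds these indices to $D$. It then stops and *accepts* if $D$ contains at least $k$ weights below $-1+p$. Let $\tau\le q$ be the number of queries made by the attack, and let $R$ be the rank of all queries. Then $R\le\tau+|D|$.

**Verification is cheap.** Summing (11) over all additions to $D$ gives $\sum_{i\in D}|w_i|\ge(1-p)|D|$. Hence

$$p|D|\le\sum_{i\in D}\big(|w_i|-1+2p\big)_+=\int_{1-2p}^1|\{i\in D:|w_i|>a\}|\,da.$$

By Lemma D.2 the right side has expectation at most $2p^2\,\mathbb E[R]$. So $\mathbb E|D|\le2p\,\mathbb E[R]$, and therefore $(1-2p)\,\mathbb E[R]\le\mathbb E[\tau]$. Lemma D.2 with $a=1-p$ also gives $k\,\mathbb P[\text{accept}]\le p\,\mathbb E[R]$. Together,

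$$A\;\mathbb P[\text{accept}]\le\mathbb E[\tau].\tag{12}$$

**A successful attack is accepted.** The number of weights below $-1+p$ is binomial with mean $dp/2=\lambda m$. A binomial variable with mean $\mu$ is at most $(1-\gamma)\mu$ with probability at most $e^{-\gamma^2\mu/2}$, by the Chernoff bound. Taking $\gamma=1-1/\lambda$ shows that $w_{(m)}<-1+p$ with probability at least $1-\delta$.

On this event every solution passes the test (11). Thus $\tau\le t_k$, and the verifier accepts if $t_k\le q$. With Markov's inequality we get

$$\mathbb E[\tau]\le\mathbb E[t_k]+\delta q,\qquad\mathbb P[\text{accept}]\ge1-\delta-\frac{\mathbb E[t_k]}q.$$

Substituting into (12) and using $q=A/\sqrt\delta$ yields

$$(1+\sqrt\delta)\,\mathbb E[t_k]\ge A\,(1-\sqrt\delta-\delta)\ge A\,(1+\sqrt\delta)(1-2\sqrt\delta).$$

This is the claimed inequality.

If $m\le d/64$, take $\lambda=8$. Then $p\le\frac14$ and $\sqrt\delta\le e^{-49/32}<\frac14$, so $\mathbb E[t_k]\ge\frac{kd}{64m}$. If $m\to\infty$ and $m/d\to0$, take $\lambda=1+m^{-1/3}$. Then $\lambda\to1$, $p\to0$ and $\delta\le\exp(-m^{1/3}/4)\to0$, which gives the last claim. $\square$
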